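# An optimal-order bisection-Newton method for second-order cone linear complementarity problems with the GUS property

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Yang gave a bisection-Newton method for the linear complementarity problem over one second-order cone when the matrix $M$ has the globally uniquely solvable (GUS) property. Its guaranteed global rate is linear, and its Newton phase converges in a neighborhood of unspecified size. In this paper we obtain a doubly logarithmic global bound that does not depend on the data. Let $M$ have the GUS property, let a bound $m\ge\|M\|_2$ be given, and let $0<\epsilon\le 1/4$. In exact arithmetic, we compute a solution with backward error at most $\epsilon$, relative to $m$ and to the norm of the constant vector, from at most $12\log_2\log_2(4/\epsilon)+13$ shifted linear systems and matrix-vector products. The matrix may be nonsymmetric and indefinite, and no eigenpair is needed. The method combines an eigenvalue iteration that needs no spectral gap with a Newton iteration whose basin of attraction is explicit. We also prove that, in sufficiently large dimension, every deterministic method based on products and on systems with real shifts needs at least $\log_3\log_2(1/\epsilon)-3$ of them in the worst case.

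*Mathematics Subject Classification.* Primary 90C33, 65K05; Secondary 65F15, 65Y20.

*Key words and phrases.* Second-order cone, linear complementarity problem, GUS property, Newton's iteration, backward error, oracle complexity.

## 1. Introduction

For $n\ge2$, let
$$\mathcal K:=\{(x_1,\bar x)\in\mathbb R\times\mathbb R^{n-1}:\ \|\bar x\|\le x_1\}$$
be the second-order cone. Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the second-order cone linear complementarity problem (SOCLCP) asks for a vector $x$ with
$$x\in\mathcal K,\qquad Mx+q\in\mathcal K,\qquad x^\top(Mx+q)=0.\tag{1.1}$$
The matrix $M$ has the *GUS property* if (1.1) has exactly one solution for each $q$. Gowda, Sznajder and Tao [6] studied this property in Euclidean Jordan algebras, and Yang and Yuan [15] characterized it for $\mathcal K$. It holds for all positive definite matrices, symmetric or not, and for some indefinite ones. Outside two trivial cases, the solution $x^*$ lies on the boundary of $\mathcal K$ and satisfies
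$$(M-s^*J)x^*=-q,\qquad J:=\operatorname{diag}(1,-I_{n-1}),\tag{1.2}$$
for some $s^*>0$. It is therefore natural to measure a method by the number of systems with matrices $M-sJ$ that it solves.

Zhang and Yang [17] built an algorithm on (1.2). They first compute the positive eigenvalue $\tau$ of $M^\top J$ and its eigenvector. They then locate $s^*$ by bisection, which takes a number of systems of order $\log(1/\epsilon)$. They also prove that a Newton iteration converges quadratically near the solution. The size of that neighborhood is not estimated, and the switch between the two phases is chosen empirically [17, Section 5.1]. The case $s^*=\tau$ has a separate algorithm.

Later work has mostly addressed practical efficiency. Zhang, Yang, Shen and Li [18] treat $s^*$ as a zero of a rational function and reduce this function by a Krylov method. For symmetric positive definite $M$, further methods are given in [14] and [7]. A semismooth Newton method, globally linearly convergent under additional conditions, is studied in [2].

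The closest complexity result that we know is due to Belloni and Freund [3]. They project a point onto a second-order feasibility cone, a problem that includes (1.1) for symmetric positive definite $M$. After a full spectral decomposition, they need $O(n\log\log(1/\epsilon)+n\log\log(1/\omega))$ operations, where $\omega$ is the smaller of the widths of the cone and its dual. Combining geometric bisection with Newton's method to obtain such bounds is an idea of Ye [16], and we use it too. Doubly logarithmic dependence on $\epsilon$ is also known for general polynomial root finding [10], where the coefficients are required and the cost grows with the degree. These results do not give a data-independent bound on the number of shifted systems for the GUS class.

In this paper we determine the order of that number. Let $m\ge\|M\|$ be known; the Frobenius norm is one choice. We call $(x,g)$ an *$\epsilon$-solution* if
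$$x,g\in\mathcal K,\qquad x^\top g=0,\qquad \|Mx+q-g\|\le\epsilon\,(m\|x\|+\|q\|).\tag{1.3}$$
This is the usual normwise backward error [11]: the pair solves (1.1) exactly after $M$ and $q$ are changed by at most $\epsilon m$ and $\epsilon\|q\|$. A *call* is the solution of one system $(M-sJ)z=u$ with real $s$, or one product $Mu$. We work in exact arithmetic with square roots and prove the following.

1. For every GUS matrix, every $q$ and $0<\epsilon\le1/4$, an $\epsilon$-solution can be computed with at most $12\log_2\log_2(4/\epsilon)+13$ calls. If $\tau$ is supplied, as it is in [17], then $3\log_2\log_2(4/\epsilon)+17$ calls suffice (Theorem 4.6).
2. After a change of variable, Newton's method has a basin of attraction and a quadratic error constant that are the same for all GUS problems with $s^*>\tau$ (Theorem 4.3). The case $s^*<\tau$ reduces to this one by inversion.
3. A deterministic method that always finds an $\epsilon$-solution with $k$ calls, in a dimension $n\ge6k+1$, must have $k\ge\log_3\log_2(1/\epsilon)-3$. This holds even for symmetric positive definite matrices of condition number at most $6$ (Theorem 5.1).

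Bounds on the forward error are given in Corollary 4.7.

The main difficulty is that $JM$ need not be diagonalizable, and its nonreal eigenvalues can be arbitrarily close to $\tau$. Two consequences of the GUS property replace the missing spectral information. One is a product inequality for three computable estimates of $\tau$ (Theorem 3.1). The other is that the rational function of [18] omits a half-line of values off the real axis to the right of $\tau$ (Lemma 4.1).

Section 2 collects preliminary facts. Section 3 treats the eigenvalue $\tau$. Section 4 develops the Newton iteration and the complete algorithm. Section 5 proves the lower bound, and Section 6 contains concluding remarks.

## 2. Notation and preliminary results

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $e=(1,0,\dots,0)^\top$. We write $\bar x$ for the last $n-1$ entries of $x$, and put $[x,y]:=x^\top Jy$. This form is extended to $\mathbb C^n$ bilinearly, without conjugation. The first lemma follows from the Cauchy–Schwarz inequality.

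**Lemma 2.1.** *We have $J\mathcal K=\mathcal K$, and a real vector $x$ satisfies $[x,x]\ge0$ if and only if $x\in\mathcal K\cup-\mathcal K$. For nonzero $x,y\in\mathcal K$ we have $[x,y]\ge0$, with equality exactly when $x$ and $y$ are parallel boundary vectors. If one of them is interior, then also $x^\top y>0$.*

Set
$$A:=JM,\quad b:=Jq,\quad R_s:=(sI-A)^{-1},\quad x(s):=R_sb,\quad h(s):=[x(s),x(s)].$$
Since $R_s=-(M-sJ)^{-1}J$, applying $R_s$ to a vector is one call. With $y=Jg$, condition (1.3) becomes
$$x,y\in\mathcal K,\qquad [x,y]=0,\qquad \|Ax+b-y\|\le\epsilon\,(m\|x\|+\|b\|).\tag{2.1}$$
Exact solutions correspond to $\epsilon=0$.

We use the characterization of Yang and Yuan [15] (see also [17, Theorem 2.2]), written in terms of $A$.

**Theorem 2.2.** *The matrix $M$ has the GUS property if and only if the following hold.*

(i) *$A$ has exactly one eigenvalue $\tau$ in $[0,\infty)$. It satisfies $\tau>0$ and $\operatorname{rank}(A-\tau I)=n-1$, and there are $v,w\in\operatorname{int}\mathcal K$ with $Aw=\tau w$ and $A^\top v=\tau v$.*

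(ii) *$[Aa,a]\ge0$ and $[A^{-1}a,a]\ge0$ for all $a\in\operatorname{bd}\mathcal K$.*

For example, these conditions hold for
$$M=\begin{pmatrix}1&0&0\\0&-1&\omega\\0&-\omega&-1\end{pmatrix},\qquad\omega\ne0.$$
Here $A$ has the eigenvalues $1$ and $1\pm i\omega$, so the GUS property gives no spectral gap.

Until the end of Section 4, $M$ has the GUS property. Note that $\tau\le\|A\|\le m$.

If $b\in\mathcal K$, the solution is $0$. If $-A^{-1}b\in\mathcal K$, it is $-A^{-1}b$. Otherwise we call the problem *nontrivial*. In that case $x^*$ and $Ax^*+b$ are nonzero, so Lemma 2.1 gives $x^*\in\operatorname{bd}\mathcal K$ and $(s^*I-A)x^*=b$ for a unique $s^*>0$.

As in [17, Section 3.2], we also use the *inverse problem*, with data $\hat A=A^{-1}$ and $\hat b=-A^{-1}b$. It satisfies the conditions of Theorem 2.2 with $\hat\tau=1/\tau$. Its exact solution pair is obtained by exchanging $x$ and $y$. Hence it is nontrivial when the original problem is, and then $\hat s^*=1/s^*$. For $0<s\ne\tau$,
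$$\hat R_{1/s}=sI-s^2R_s,\qquad \hat x(1/s)=s\,x(s).\tag{2.2}$$
Thus a shifted system for the inverse problem also costs one call.

The next lemma contains standard properties of cross-positive matrices; see [12, 13]. We include the short proofs.

**Lemma 2.3.**

(i) *If $[u,u]<0<[z,z]$, then*
$$\frac{[Au,u]}{[u,u]}\le\frac{[Az,z]}{[z,z]}.$$
*In particular, $[Au,u]/[u,u]\le\tau$.*

(ii) *The subspace $V:=\{u:v^\top u=0\}$ is invariant under $A$, and $\langle\cdot,\cdot\rangle:=-[\cdot,\cdot]$ is an inner product on $V$. Every eigenvalue of $A$ has real part at most $\tau$.*

(iii) *If $s>\tau$, then $R_s$ maps $\operatorname{int}\mathcal K$ into itself and $\mathcal K$ into itself. Conversely, if $s$ is real and $(sI-A)z=e$ has a solution $z\in\mathcal K$, then $s>\tau$.*

*Proof.* (i) The form is indefinite on the plane spanned by $u$ and $z$. This plane therefore has a basis with $[a_1,a_1]=[a_2,a_2]=0$ and $[a_1,a_2]=1/2$. Put $\sigma=[Aa_1,a_2]+[Aa_2,a_1]$. For $y=c_1a_1+c_2a_2$, Theorem 2.2(ii) gives
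$$[Ay,y]\ge\sigma c_1c_2=\sigma[y,y].$$
So the first quotient is at most $\sigma$ and the second is at least $\sigma$. For the last assertion, take $z=w$.

(ii) Invariance follows from $v^\top A=\tau v^\top$. By Lemma 2.1, $V$ meets $\mathcal K\cup-\mathcal K$ only at $0$, so $-[\cdot,\cdot]$ is positive definite on $V$. By (i), $\langle Au,u\rangle\le\tau\langle u,u\rangle$ on $V$. Hence the eigenvalues of $A|_V$ have real part at most $\tau$. Finally, $\mathbb R^n=\mathbb Rw\oplus V$.

(iii) Let $z\in\operatorname{int}\mathcal K$. Since $sR_sz\to z$ as $s\to\infty$, the vector $R_sz$ is interior for large $s$. If $a=R_sz$ were on the boundary for some $s>\tau$, then $a\neq0$ and
$$0<[z,a]=s[a,a]-[Aa,a]\le0,$$
which is impossible. Continuity gives the first assertion. The converse follows from $(s-\tau)v^\top z=v^\top e>0$. □

By part (iii), one call decides whether $s>\tau$; a singular system means $s\le\tau$. All comparisons with $\tau$ in our algorithms are made in this way. Comparisons with $s^*$ use the following form of the bisection rule of [17].

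**Lemma 2.4.** *Let the problem be nontrivial and let $s>\tau$. Then $x(s)\in\operatorname{int}\mathcal K$ if and only if $s<s^*$. If $\tau<s^*<s$, then $h(s)<0$.*

*Proof.* We have
$$x(s)=x^*+(s^*-s)R_sx^*,\qquad 0\ne R_sx^*\in\mathcal K.\tag{2.3}$$
If $x(s)\in\operatorname{bd}\mathcal K$, then $x(s)$ solves (1.1). Uniqueness and (2.3) then force $s=s^*$.

For $s<s^*$, (2.3) gives $x(s)\in\mathcal K$, so $x(s)$ is interior. For $s\ge s^*$ it cannot be interior, because (2.3) would make $x^*$ interior.

If $\tau<s^*<s$, we have shown that $x(s)\notin\mathcal K$. Moreover $(s-\tau)v^\top x(s)=(s^*-\tau)v^\top x^*>0$, so $x(s)\notin-\mathcal K$. Thus $h(s)<0$. □

For the rest of the paper, given $0<\epsilon\le1/4$, we put
$$\delta:=\epsilon/4,\qquad L:=\log_2(1/\delta)\ge4,\qquad \Lambda:=\log_2L\ge2.$$

## 3. A gap-free method for the eigenvalue $\tau$

### 3.1. Three estimates from two systems

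Fix $s>\tau$ and put
$$t:=s-\tau,\qquad N:=sI-A,\qquad z_0:=e,\quad z_1:=R_sz_0,\quad z_2:=R_sz_1.$$
All three vectors lie in $\operatorname{int}\mathcal K$. If $z_1$ is parallel to $e$, then $v^\top R_s=v^\top/t$ gives $z_1=e/t$, and $\tau$ is known exactly. We exclude this case for now.

The vectors
$$u_0:=z_0-tz_1,\qquad u_1:=z_1-tz_2=R_su_0$$
are then nonzero elements of $V$. Consider the quadratic
$$P(\lambda):=[z_1-\lambda z_2,\ z_1-\lambda z_2].$$
Its leading coefficient is positive, $P(0)>0$, and $P(t)=[u_1,u_1]<0$. Its roots therefore satisfy
$$0<\lambda_1<t<\lambda_2.$$
These are Collatz–Wielandt bounds for $t$, of the kind used in Noda's iteration [9]. We add a third estimate,
$$\lambda_3:=\inf\left\{\frac{[Nu,u]}{[u,u]}:\ u\in\operatorname{span}\{z_1,z_2\},\ [u,u]<0\right\}.$$
Lemma 2.3(i) gives
$$\lambda_3\ge t,\qquad \lambda_3\ge\frac{[Nz_1,z_1]}{[z_1,z_1]}=\frac{[z_0,z_1]}{[z_1,z_1]}.\tag{3.1}$$

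The number $\lambda_3$ has a closed form. Put $a_1=z_1-\lambda_1z_2$, $a_2=\lambda_2z_2-z_1$ and $n_{ij}=[Na_i,a_j]$. Then $[a_i,a_i]=0$, $n_{ii}\le0$, and $2[a_1,a_2]=(\lambda_2-\lambda_1)^2[z_2,z_2]>0$. The admissible vectors $u$ are the nonzero multiples of $a_1-ca_2$ with $c>0$. Taking the infimum over $c$ gives
$$\lambda_3=\frac{n_{12}+n_{21}+2\sqrt{n_{11}n_{22}}}{2[a_1,a_2]}.$$
Since $Nz_1=z_0$ and $Nz_2=z_1$, the three estimates cost two calls and $O(n)$ further operations.

The next theorem shows that at least one of them is accurate when $t/s$ is small. Its proof uses both inequalities in Theorem 2.2(ii).

**Theorem 3.1.** *Suppose that $M$ has the GUS property, $s>\tau$, and $z_1$ is not parallel to $e$. Then*
$$\Big(\frac t{\lambda_1}-1\Big)\Big(1-\frac t{\lambda_2}\Big)\Big(1-\frac t{\lambda_3}\Big)\le\frac{2t}{s}.\tag{3.2}$$

*Proof.* Write $|u|^2=\langle u,u\rangle$ for $u\in V$. The product of the first two factors is
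$$-\frac{P(t)}{P(0)}=\frac{|u_1|^2}{[z_1,z_1]}.\tag{3.3}$$
By (3.1),
$$|u_0|^2=-1+2t[z_0,z_1]-t^2[z_1,z_1]\le2t\lambda_3[z_1,z_1].\tag{3.4}$$

Apply Lemma 2.3(i) to the matrix $A^{-1}$ and the nonzero vector $Au_1\in V$. This gives $\tau\langle u_1,Au_1\rangle\le|Au_1|^2$. Substituting $Au_1=su_1-u_0$, we obtain
$$|u_0|^2\ge(s+t)\langle u_0,u_1\rangle-st|u_1|^2.$$
Since $u_0=Nu_1$, the definition of $\lambda_3$ gives $\langle u_0,u_1\rangle\ge\lambda_3|u_1|^2$. Hence
$$|u_0|^2\ge s(\lambda_3-t)|u_1|^2.\tag{3.5}$$
Combine (3.4) and (3.5), divide by $s\lambda_3[z_1,z_1]$, and use (3.3). □

**Corollary 3.2.** *In the setting of Theorem 3.1, let $0<\kappa<1$ satisfy $2t/s\le\kappa^3$. Define*
$$s':=s-(1-\kappa)\min\{\lambda_2,\lambda_3\},\qquad 
s_+:=\begin{cases}s',&s'>\tau,\\ s-\lambda_1,&s'\le\tau.\end{cases}\tag{3.6}$$
*Then $0<s_+-\tau\le\kappa t$.*

*Proof.* If $s'>\tau$, the claim follows from $\lambda_2,\lambda_3\ge t$. Otherwise $t\le(1-\kappa)\lambda_i$ for $i=2,3$, so the last two factors in (3.2) are at least $\kappa$. The first factor is then at most $\kappa$, and $0<t-\lambda_1\le\kappa\lambda_1\le\kappa t$. □

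### 3.2. The eigenvalue algorithm

**Algorithm 1.** An upper approximation of $\tau$.

INPUT: $A$, $m$ and $\delta$, with $\delta m\le\tau\le m$.

OUTPUT: A number $\beta$ with $\tau<\beta\le(1+\delta/2)\tau$.

- **Step 1.** Set $\alpha=\delta m$ and $s=2m$. While $s/\alpha>17/16$, compute $c=\sqrt{\alpha s}$; set $s=c$ if $c>\tau$, and $\alpha=c$ otherwise.
- **Step 2.** Set $\kappa=1/2$ and repeat the following $\lceil\log_{4/3}(L/3)\rceil$ times.
  - Compute $z_1$ and $z_2$.
  - If $z_1$ is parallel to $e$, read off $\tau$ and return $\beta=(1+\delta/2)\tau$.
  - Otherwise replace $s$ by $s_+$ from (3.6), and then $\kappa$ by $\kappa^{4/3}$.
- **Step 3.** Return $\beta=s$.

The values of $\kappa$ are constants that do not depend on the problem.

**Lemma 3.3.** *Algorithm 1 is correct and makes at most $8.3\Lambda-3$ calls.*

*Proof.* Step 1 maintains $\alpha\le\tau<s$ and halves $\log_2(s/\alpha)$ with each call. The initial value is $L+1$, and $(L+1)/\log_2(17/16)\le16L$. So this step makes at most $\Lambda+5$ calls.

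At the start of Step 2 we have $0<s-\tau\le\tau/16=\kappa^3\tau/2$. By Corollary 3.2, each repetition preserves the inequality $0<s-\tau\le\kappa^3\tau/2$. After $k$ repetitions, $\kappa^3=2^{-3(4/3)^k}$, and at the end this is at most $\delta$.

Each repetition makes three calls, and $3\lceil\log_{4/3}(L/3)\rceil\le7.3\Lambda-8$. □

## 4. A Newton method with an explicit basin of attraction

### 4.1. A factorization of $h$

By Lemma 2.3(ii), the rational function $h$ is holomorphic for $\operatorname{Re}s>\tau$. The next lemma is related to the fact that the multiplier of a trust-region subproblem is the rightmost eigenvalue of an associated pencil [1]. Here we need to exclude a whole half-line of values, and we do not assume symmetry.

**Lemma 4.1.** *If $b\ne0$, $\operatorname{Re}s>\tau$ and $s\notin\mathbb R$, then $h(s)\notin[0,\infty)$.*

*Proof.* Write $s=\alpha+i\omega$ and $x(s)=p+iu$, with $p,u$ real. The imaginary part of $(sI-A)x(s)=b$ is
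$$Au=\alpha u+\omega p.\tag{4.1}$$
We have $u\ne0$, since otherwise $p=0$ and $b=0$. Suppose that $h(s)\in[0,\infty)$. Then
$$[p,u]=0,\qquad [p,p]\ge[u,u].$$

If $[u,u]<0$, then (4.1) gives $[Au,u]/[u,u]=\alpha>\tau$. This contradicts Lemma 2.3(i).

If $[u,u]\ge0$, then $p,u\in\mathcal K\cup-\mathcal K$. When $p\ne0$, Lemma 2.1 shows that $[u,u]=0$ and that $p$ is a multiple of $u$. When $p=0$, the same conclusions hold because $[p,p]\ge[u,u]$. By (4.1), $u$ is an eigenvector of $A$. Since $v^\top u\ne0$, its eigenvalue is $\tau$. Thus $u$ is a multiple of $w$, which contradicts $[u,u]=0$. □

**Theorem 4.2.** *Suppose that $M$ has the GUS property, the problem is nontrivial, and $\tau\le\beta<s^*$. Put*
$$F(\zeta):=h(\beta+\sqrt\zeta),\qquad\zeta^*:=(s^*-\beta)^2.$$
*Then $F(\zeta)=(\zeta^*-\zeta)G(\zeta)$, where $G$ is analytic and positive on $(0,\infty)$, and*
$$-2\le\frac{\zeta G'(\zeta)}{G(\zeta)}\le0\qquad\text{for all }\zeta>0.\tag{4.2}$$

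*Proof.* With the principal square root, $F$ is holomorphic on $\Omega=\mathbb C\setminus(-\infty,0]$. By Lemma 4.1, it takes no value in $[0,\infty)$ at a nonreal point. By Lemma 2.4, it is positive on $(0,\zeta^*)$ and negative on $(\zeta^*,\infty)$.

The zero $\zeta^*$ thus has odd order. If the order were at least three, the argument of $F$ would increase by more than $2\pi$ along a small upper semicircle centered at $\zeta^*$. Then $F$ would be positive at a nonreal point. So the zero is simple. Consequently $G:=F/(\zeta^*-\zeta)$ is holomorphic and has no zeros in $\Omega$, and it is positive on $(0,\infty)$.

Since $\Omega$ is simply connected, there is a branch of $\log G$ on $\Omega$ that is real on $(0,\infty)$. Let $\varphi$ be its imaginary part. For $\operatorname{Im}\zeta>0$,
$$\varphi(\zeta)=\operatorname{Arg}(-F(\zeta))-\operatorname{Arg}(\zeta-\zeta^*),\tag{4.3}$$
where $\operatorname{Arg}$ takes values in $(-\pi,\pi)$. Indeed, both sides are continuous arguments of $G$ on the connected set $\{\operatorname{Im}\zeta>0\}\cup(\zeta^*,\infty)$, and both vanish on $(\zeta^*,\infty)$.

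By (4.3), $\varphi$ is a bounded harmonic function in the upper half-plane. Its limit at each positive real point is $0$, and all its limit values at a negative real point lie in $[-2\pi,0]$.

We use Lindelöf's maximum principle [5, Chapter I]: a bounded harmonic function in a half-plane is nonpositive if its upper limit is nonpositive at all but finitely many boundary points, counting $\infty$. Applied to $\varphi$ and to $-\varphi-2\operatorname{Arg}\zeta$, it gives
$$-2\operatorname{Arg}\zeta\le\varphi(\zeta)\le0\qquad(\operatorname{Im}\zeta>0).$$
For real $\zeta>0$, the quotient $\varphi(\zeta\exp(i\theta))/\theta$ tends to $\zeta G'(\zeta)/G(\zeta)$ as $\theta\downarrow0$. This proves (4.2). □

### 4.2. The Newton iteration

We apply Newton's method to the function $\zeta F(\zeta)$. Put $t=\sqrt\zeta$, $s=\beta+t$ and $x=x(s)$. Then $\zeta F'(\zeta)=-t[x,R_sx]$, so the step is
$$\zeta_+=\zeta\,\frac{\zeta F'(\zeta)}{F(\zeta)+\zeta F'(\zeta)}
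=\zeta\,\frac{t[x,R_sx]}{t[x,R_sx]-[x,x]}.\tag{4.4}$$
It costs two calls with the same matrix.

**Theorem 4.3.** *Under the assumptions of Theorem 4.2, let $\zeta_0>0$ satisfy $|1-\zeta^*/\zeta_0|\le1/4$. Then the iterates $\zeta_k$ of (4.4) are well defined and positive, and $d_k:=1-\zeta^*/\zeta_k$ satisfies*
$$|d_{k+1}|\le2d_k^2,\qquad |d_k|\le\tfrac12\,2^{-2^k}.$$

*Proof.* Let $d=1-\zeta^*/\zeta$ with $|d|\le1/4$, and put $\xi=-1-\zeta G'(\zeta)/G(\zeta)$. By (4.2), $|\xi|\le1$. From $F=(\zeta^*-\zeta)G$ we get
$$F=-d\zeta G,\qquad \zeta F'=-\zeta G\,(1-d-d\xi),\qquad F+\zeta F'=-\zeta G\,(1-d\xi).$$
Therefore $\zeta_+=\zeta(1-d-d\xi)/(1-d\xi)>0$, and
$$1-\frac{\zeta^*}{\zeta_+}=1-\frac{(1-d)(1-d\xi)}{1-d-d\xi}=\frac{-\xi d^2}{1-d-d\xi}.$$
The denominator is at least $1/2$. Both claims follow by induction. □

### 4.3. Recovering a solution, including the case $s^*=\tau$

When $s^*$ is at or near $\tau$, the vector $x(s)$ may be far from $x^*$ even though $s$ is close to $s^*$. One correction handles this situation and the regular one together.

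For $s>\tau$, the vector $R_se$ is interior. Hence there is a least real number $\gamma$ for which
$$\tilde x:=x(s)+\gamma R_se\in\mathcal K.\tag{4.5}$$
It is the larger root of the quadratic equation $[\tilde x,\tilde x]=0$. We have $\tilde x\in\operatorname{bd}\mathcal K$ and
$$s\tilde x-A\tilde x-b=\gamma e.\tag{4.6}$$

**Lemma 4.4.** *Let the problem be nontrivial. If $\tau\le s^*\le s$ and $s>\tau$, then*
$$0\le\gamma\le\sqrt2\,(s-s^*)\|\tilde x\|.$$

*Proof.* If $\gamma<0$, then (4.5) makes $x(s)$ interior, contrary to Lemma 2.4.

Since $\tilde x$ is a boundary vector, $\sqrt2\|\tilde x\|=2\tilde x_1$. Suppose that $\gamma>2(s-s^*)\tilde x_1$. By (4.6) and the identity $J\tilde x=2\tilde x_1e-\tilde x$,
$$(s^*I-A)(\tilde x-x^*)=\gamma e-(s-s^*)\tilde x=\big(\gamma-2(s-s^*)\tilde x_1\big)e+(s-s^*)J\tilde x .$$
The right side lies in $\operatorname{int}\mathcal K$. Multiplying by $v^\top$ shows that $s^*\ne\tau$, so $s^*>\tau$. Lemma 2.3(iii) then gives $\tilde x-x^*\in\operatorname{int}\mathcal K$. Hence $\tilde x$ is interior, a contradiction. □

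**Algorithm 2.** The search to the right of $\tau$.

INPUT: A nontrivial problem $(A,b)$, the tolerance $\delta$, and $\beta$ with $\tau<\beta\le(1+\delta)\tau$.

OUTPUT: Vectors $x,y\in\mathcal K$ with $[x,y]=0$.

- **Step 1.** Set $s=\beta+\delta\beta$. If $x(s)\notin\operatorname{int}\mathcal K$, go to Step 5.
- **Step 2.** Set $s=\beta+\delta^{-2}\beta$. If $x(s)\in\operatorname{int}\mathcal K$, return $(0,\,s\,x(s))$.
- **Step 3.** Set $\zeta_l=\delta^2\beta^2$ and $\zeta_u=\delta^{-4}\beta^2$. While $\zeta_u/\zeta_l>4/3$, compute $c=\sqrt{\zeta_l\zeta_u}$; set $\zeta_l=c$ if $x(\beta+\sqrt c)\in\operatorname{int}\mathcal K$, and $\zeta_u=c$ otherwise.
- **Step 4.** Starting from $\zeta_u$, take $\lceil\Lambda\rceil$ steps of (4.4) to obtain $\zeta$. Set $s=\beta+\sqrt{(1+\delta)\zeta}$.
- **Step 5.** Compute $\tilde x$ from (4.5) and return $(\tilde x,s\tilde x)$.

**Lemma 4.5.** *Algorithm 2 makes at most $3\Lambda+11$ calls, and at most three if $s^*<\tau$. If $s^*\ge\tau$, its output $(x,y)$ satisfies one of the following:*

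(a) *$x=0$ and $y=s\,x(s)$, with $s>\tau/\delta^2$;*

(b) *$y-Ax-b=\gamma e$, with $0\le\gamma\le3\delta\|y\|$.*

*Proof.* By Lemma 2.4, Step 1 jumps to Step 5 exactly when $s^*\le(1+\delta)\beta$. This includes the case $s^*<\tau$, and then at most three calls are made. If the jump occurs with $s^*\ge\tau$, then
$$1\ge s^*/s\ge(1+\delta)^{-2}\ge1-2\delta.$$
A return in Step 2 gives (a).

In the remaining case, Step 3 maintains $\zeta_l<\zeta^*\le\zeta_u$. Initially $\log_2(\zeta_u/\zeta_l)=6L$, and $6L/\log_2(4/3)\le16L$. So Step 3 makes at most $\Lambda+5$ calls and ends with $0\le1-\zeta^*/\zeta_u\le1/4$.

By Theorem 4.3, Step 4 produces $\zeta$ with $|1-\zeta^*/\zeta|\le\delta$, using at most $2\Lambda+2$ calls. Then $s\ge s^*$ and
$$\frac{s^*}s\ge\frac{s^*-\beta}{s-\beta}\ge\sqrt{\frac{1-\delta}{1+\delta}}\ge1-\delta.$$

Thus $0\le s-s^*\le2\delta s$ whenever Step 5 is reached with $s^*\ge\tau$. Lemma 4.4 and (4.6) give (b), since $2\sqrt2<3$. Steps 1, 2 and 5 together make at most four calls. □

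### 4.4. The complete algorithm

**Algorithm 3.** A bisection-Newton method with a data-independent bound.

INPUT: A GUS matrix $M$, a vector $q$, a bound $m\ge\|M\|$, and $0<\epsilon\le1/4$.

OUTPUT: A pair $(x,y)$ satisfying (2.1), so that $(x,Jy)$ is an $\epsilon$-solution.

- **Step 1.** If $b\in\mathcal K$, return $(0,b)$. If $-A^{-1}b\in\mathcal K$, return $(-A^{-1}b,0)$.
- **Step 2.** If $\delta m>\tau$, return $(\|b\|R_{\delta m}e,\,0)$.
- **Step 3.** Compute $\beta$ by Algorithm 1.
- **Step 4.** Run Algorithm 2 on $(A,b)$ with $\beta$. If its output satisfies (2.1), return it.
- **Step 5.** Run Algorithm 2 on the inverse problem with $\hat\beta=(1+\delta)/\beta$, using (2.2). If its output is $(\hat x,\hat y)$, return $(\hat y,\hat x)$.

The exit in Step 2 is taken only when $M$ is within distance $\delta m$ of a singular matrix. We can now prove the main result.

**Theorem 4.6.** *Suppose that $M$ has the GUS property, $m\ge\|M\|$, $q\in\mathbb R^n$ and $0<\epsilon\le1/4$. In exact arithmetic, Algorithm 3 computes an $\epsilon$-solution with at most*
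$$12\log_2\log_2(4/\epsilon)+13$$
*calls, and $O(n)$ further operations per call. If $\tau$ is given, then $3\log_2\log_2(4/\epsilon)+17$ calls suffice.*

*Proof.* Every returned pair satisfies $x,y\in\mathcal K$ and $[x,y]=0$. It remains to bound $r:=\|Ax+b-y\|$. In Step 1, $r=0$.

Suppose that the algorithm returns in Step 2. Put $s=\delta m$ and $z=R_se$. Then
$$\frac{v_1}s\le\frac{v_1}{s-\tau}=v^\top z\le\sqrt2\,v_1\|z\|,$$
so $1\le\sqrt2\,s\|z\|$. Since $Az=sz-e$ and $x=\|b\|z$,
$$r\le\|b\|(s\|z\|+2)\le(1+2\sqrt2)\,\delta m\|x\|\le\epsilon m\|x\|.$$

From now on the problem is nontrivial and $\delta m\le\tau\le m$. By Lemma 3.3, $\tau<\beta\le(1+\delta/2)\tau$. It follows that $\hat\tau<\hat\beta\le(1+\delta)\hat\tau$, so both runs of Algorithm 2 have valid inputs.

Assume first that $s^*\ge\tau$, and apply Lemma 4.5 to the run in Step 4. In case (a) we have $s>m/\delta$, and
$$r=\|Ax(s)\|\le\frac{m\|b\|}{s-m}\le\frac{\delta}{1-\delta}\|b\|\le\epsilon\|b\|.$$
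In case (b),
$$r=\gamma\le3\delta\|y\|\le3\delta(m\|x\|+\|b\|+r).$$
Since $\delta\le1/16$, this gives $r\le4\delta(m\|x\|+\|b\|)$. In both cases Step 4 returns a pair satisfying (2.1).

Assume next that $s^*<\tau$ and that Step 5 is reached. Then $\hat s^*>\hat\tau$, so Lemma 4.5 applies to the inverse problem. In case (a), (2.2) shows that $y=0$ and $x=x(s)$ for some $0<s<\delta^2\tau$. Hence $r=s\|x\|\le\delta^2m\|x\|$. In case (b),
$$x-A^{-1}y+A^{-1}b=\gamma e,\qquad0\le\gamma\le3\delta\|x\|.$$
Multiplying by $A$ gives $r=\gamma\|Ae\|\le3\delta m\|x\|$. Thus (2.1) holds in all cases.

Finally we count the calls. Steps 1 and 2 make one each, and Step 3 makes at most $8.3\Lambda-3$. Step 5 is reached only if $s^*<\tau$, so the runs of Algorithm 2 make at most $3\Lambda+14$ calls together. The test in Step 4 needs one product. The total is at most $11.3\Lambda+14$, which is at most $12\Lambda+13$ because $\Lambda\ge2$. If $\tau$ is given, replace Step 3 by $\beta=(1+\delta/2)\tau$. The total is then at most $3\Lambda+17$. □

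For dense $M$, one can first apply the Hessenberg reduction of [17, Section 3.2]. It preserves $\mathcal K$, $J$, $e$ and all norms, and afterwards each call costs $O(n^2)$ operations. The whole computation, including the treatment of $\tau$, then takes $\frac{10}3n^3+O(n^2\Lambda)$ operations, with an absolute implied constant.

We next pass from backward to forward error. If $u^\top Mu\ge\mu\|u\|^2$ for all $u$, with $\mu>0$, then every $\epsilon$-solution satisfies
$$\|x-x^*\|\le\|Mx+q-g\|/\mu.\tag{4.7}$$
To see this, put $g^*=Mx^*+q$ and use $(x-x^*)^\top(g-g^*)\le0$. For a general GUS matrix we have the following.

**Corollary 4.7.** *Let $M$ have the GUS property and let $m\ge\|M\|$. There is a constant $C$, depending only on $M$ and $m$, with the following property. For each $0<\eta\le1/4$ there is a tolerance $\epsilon$ such that, for every $q$, Algorithm 3 returns $x$ with $\|x-x^*\|\le\eta\|q\|$ after at most $12\log_2\log_2(1/\eta)+C$ calls.*

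*Proof.* Let $\Phi(q)$ be the solution of (1.1). The map $\Phi$ is positively homogeneous and has a closed semialgebraic graph. There is $c_0$ with $\|\Phi(q)\|\le c_0\|q\|$, since otherwise normalization and a limit would give a nonzero solution for $q=0$. Hence $\Phi$ is continuous.

By the Łojasiewicz inequality, a continuous semialgebraic map on a compact semialgebraic set is Hölder continuous [4, Section 2.6]. Let $\theta>0$ be a Hölder exponent of $\Phi$ on the closed ball of radius $2$.

For $q=0$ the output is exact. Otherwise we may scale $q$ and the output so that $\|q\|=1$. With $r=Mx+q-g$, we have $x=\Phi(q-r)$ and
$$\|r\|\le\epsilon\big(mc_0(1+\|r\|)+1\big).$$
For $\epsilon\le1/(2mc_0+2)$ this gives $\|r\|\le(2mc_0+2)\epsilon\le1$. Therefore $\|x-x^*\|\le c_1\epsilon^\theta$, where $c_1$ depends only on $M$ and $m$. Take $\epsilon=c_2\eta^{1/\theta}$ with $c_2>0$ small enough, and apply Theorem 4.6. □

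## 5. A lower bound

Consider a deterministic method that knows $n$, $q$, $m$ and $\epsilon$, and learns about $M$ only through calls. It may choose each vector $u$ and each real shift $s$ adaptively, and its other computations are unrestricted. If $M-sJ$ is singular, the answer may be either a solution of the system or a nonzero null vector, marked as such. Algorithm 3 is a method of this kind.

The proof below uses a resisting oracle in the sense of Nemirovsky and Yudin [8].

**Theorem 5.1.** *Let $k\ge1$, $n\ge6k+1$ and $0<\epsilon\le1/4$. There is a vector $q\in\mathbb R^n$ with the following property. Suppose that a deterministic method, given $m=3$, finds an $\epsilon$-solution within $k$ calls for every symmetric $M$ with $Me=3e$ and spectrum in $[1/2,3]$. Then $\epsilon>2^{-19\cdot3^k}$. In particular,*
$$k\ge\log_3\log_2(1/\epsilon)-3.$$

For these matrices $\tau=3$ and $v=w=e$. The bound therefore holds even if the eigenpair used in [17] is supplied.

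*Proof.* We may assume that the method makes exactly $k$ calls.

*The family of problems.* Let $B_0$ be a diagonal matrix of order $n-1$ whose diagonal entries are $1$ and $2$, each occurring at least $3k$ times. Choose a unit vector $a$ with $B_0a=a$, and put $q=-2(1,a)$.

For symmetric $B$ with $\|B-B_0\|\le1/2$, the matrix $M_B=\operatorname{diag}(3,B)$ is admissible. For this matrix,
$$x(s)=\Big(\frac2{3-s},\ \xi_B(s)\Big),\qquad \xi_B(s):=2(B+sI)^{-1}a,$$
and $h$ is the function $h_B(s):=4(3-s)^{-2}-\|\xi_B(s)\|^2$. For $s\in[1,3/2]$ we have $\|(B+sI)^{-1}\|\le2/3$. Hence
$$\|\xi_B'(s)\|\le1,\qquad 1\le h_B'(s)=\frac8{(3-s)^3}+8a^\top(B+sI)^{-3}a\le5.\tag{5.1}$$
If $h_B$ vanishes at a point $s$ of this interval, then $x(s)$ is the solution for $M_B$.

*The invariants.* Define $d_0=1$ and $d_{j+1}=2^{-3j-35}d_j^3$. For $j=0,\dots,k$ we construct a symmetric matrix $B_j$, a number $s_j$, subspaces $U_j,W_j\subset\mathbb R^{n-1}$ and a unit vector $p_j$ such that:

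(a) $\|B_j-B_0\|\le(1-2^{-j})/4$, $\ 1\le s_j\le3/2-2^{-j-1}$, and $h_{B_j}(s_j)=0$;

(b) the first $j$ answers are valid for every $M_B$ such that $B$ agrees with $B_j$ on $U_j$;

(c) $p_j\perp U_j$ and $|p_j^\top\xi_{B_j}(s_j)|\ge d_j$;

(d) $W_j$ contains $a$, $p_j$, $U_j$ and the range of $B_j-B_0$, and $\dim W_j\le3j+1$.

For $j=0$, take $s_0=1$, $U_0=\{0\}$, $p_0=a$ and $W_0=\mathbb Ra$.

*Changing the matrix.* Let $j<k$, and let the next call have the vector $u$. Since $\dim W_j+1<3k$, there are unit vectors $f_1,f_2$, orthogonal to $W_j$ and to $\bar u$, with $B_0f_i=if_i$ for $i=1,2$. By (d) and symmetry, $B_jf_i=if_i$ as well. Put
$$f=(f_1+f_2)/\sqrt2,\qquad\theta=2^{-2j-20}d_j^2.$$
Choose $\sigma\in\{s_j+\theta,\ s_j+3\theta\}$. If the call is a system with shift $s$, make the choice so that $|s-\sigma|\ge\theta$. Note that $\sigma\le3/2-2^{-j-2}$.

Let $\xi=\xi_{B_j}(\sigma)$ and $\Delta=h_{B_j}(\sigma)$. Then $\xi$ is orthogonal to $f_1$ and $f_2$. By (5.1),
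$$\theta\le\Delta\le15\theta,\qquad|p_j^\top\xi|\ge d_j-3\theta\ge d_j/2.$$
Define
$$c=\frac{\sqrt\Delta}{p_j^\top\xi},\qquad T=I+cfp_j^\top,\qquad B_{j+1}=T^\top(B_j+\sigma I)T-\sigma I,\qquad s_{j+1}=\sigma.$$
We have $|c|\le2^{-j-7}$ and $\|B_j+\sigma I\|\le4$. Hence
$$\|B_{j+1}-B_j\|\le4(2|c|+c^2)\le2^{-j-3}.$$
The range of the symmetric matrix $B_{j+1}-B_j$ lies in $\operatorname{span}\{p_j,f_1,f_2\}$, which is orthogonal to $U_j$. So $B_{j+1}$ agrees with $B_j$ on $U_j$.

Since $T^{-1}=I-cfp_j^\top$ and $T^{-\top}a=a$,
$$\xi_{B_{j+1}}(\sigma)=T^{-1}\xi=\xi-\sqrt\Delta\,f.\tag{5.2}$$
The squared norm of this vector is $\|\xi\|^2+\Delta$. Thus $h_{B_{j+1}}(\sigma)=0$, and (a) holds for $j+1$.

*Answering the call.* We answer with the matrix $M_{B_{j+1}}$. If the call is a product, put $z=\bar u$ and $p_{j+1}=f$.

If the call is a system, let $z$ consist of the last $n-1$ entries of the answer. Then $(B_{j+1}+sI)z$ equals $\bar u$ or $0$, so it is orthogonal to $f_1$ and $f_2$. Moreover,
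$$f_i^\top(B_{j+1}+\sigma I)=(i+\sigma)\big(f_i+cp_j/\sqrt2\big)^\top.$$
With $\alpha_i=(i+s)/(i+\sigma)$, it follows that
$$\alpha_if_i^\top z=-c\,p_j^\top z/\sqrt2\qquad(i=1,2).$$
Hence $\alpha_1f_1-\alpha_2f_2$ is orthogonal to $z$. Put $D=|s-\sigma|\ge\theta$. Then $|\alpha_1-\alpha_2|\ge D/9$ and $|\alpha_i|\le1+D/2$. Let $p_{j+1}$ be the normalization of $\alpha_1f_1-\alpha_2f_2$. It satisfies
$$|p_{j+1}^\top f|\ge\frac{D}{9(2+D)}\ge\frac\theta{32}.$$

For either kind of call, put $U_{j+1}=U_j+\mathbb Rz$ and $W_{j+1}=W_j+\operatorname{span}\{f_1,f_2,z\}$. Then (b) and (d) hold for $j+1$, and $p_{j+1}\perp U_{j+1}$. By (5.2),
$$|p_{j+1}^\top\xi_{B_{j+1}}(\sigma)|=\sqrt\Delta\,|p_{j+1}^\top f|\ge\theta^{3/2}/32=d_{j+1}.$$
This proves (c) and completes the construction.

*Two indistinguishable problems.* By (b), the method returns the same pair $(x,g)$ for $B=B_k$ and for $B=B_k+\frac14p_kp_k^\top$. Both matrices are admissible. Put $\rho=\epsilon(3\|x\|+\|q\|)$. Both residuals have norm at most $\rho$, and subtracting them gives $|p_k^\top\bar x|\le8\rho$.

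Let $x^*$ be the solution for $B_k$. By (4.7), $\|x-x^*\|\le2\rho$. Property (c) now gives $d_k\le10\rho$.

The theorem is clear if $\epsilon>1/12$, so let $\epsilon\le1/12$. Since $\|x^*\|<2$ and $\|q\|<3$, we have $\rho\le\epsilon(9+6\rho)$, and hence $\rho\le18\epsilon$. The recurrence for $d_j$ has the solution
$$\log_2(1/d_k)=\tfrac{73}4(3^k-1)-\tfrac32k.$$
Therefore $\epsilon\ge d_k/180>2^{-19\cdot3^k}$. □

## 6. Conclusions and future work

For one second-order cone and unrestricted dimension, Theorems 4.6 and 5.1 show that the deterministic worst-case number of calls needed to reach backward error $\epsilon$ is $\Theta(\log\log(1/\epsilon))$ on the GUS class. The order is the same on the much smaller class of well-conditioned symmetric positive definite matrices. Theorem 4.3 also replaces the empirical switch from bisection to Newton's method by a fixed rule: switch when the endpoints of the bracket for $\zeta^*$ have ratio at most $4/3$.

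The leading constants in the upper and lower bounds differ, and randomized methods are not covered by Theorem 5.1. Our analysis assumes exact arithmetic, and we report no numerical experiments. The effect of rounding errors and of inexact linear solves remains to be studied. It would also be interesting to know whether a similar bound holds for a product of a fixed number of second-order cones.
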